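# Zeroth-order SGDA Stops Cycling in High Dimension: A Last-Iterate Analysis for Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent ascent (SGDA) can cycle forever on convex-concave problems, and its guarantees therefore concern averaged iterates. Zeroth-order SGDA replaces gradients by finite differences along $K$ random directions, and existing analyses treat the extra variance as a cost. In this paper, we show that on Euclidean balls in $\mathbb R^d$ this variance stops the cycling. We first establish a deterministic connection between projection steps and the duality gap. We then derive a last-iterate bound for every biased estimator whose noise lies mostly in directions that the objective ignores. For objectives of rank $r$, the worst-case long-run gap of the last iterate of Zeroth-order SGDA with a small constant step size is of order $\sqrt{(K+r)/(K+d)}$, up to a logarithmic factor, and no constant step size does better. For objectives of effective rank $\rho$, this gap can be made to vanish if and only if $(K+\rho)/d\to0$. For overparameterized linear models, every sufficiently late iterate has the optimal strong primal-dual risk $O(1/\sqrt n)$, where $n$ is the sample size.

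## 1 Introduction

Adversarial training, robust optimization and AUC maximization all lead to minimax problems, for which SGDA is the simplest method. On convex-concave problems its averaged iterate converges, but the iterates themselves may orbit a saddle point or spiral out to the boundary [2, 3]. The usual remedies change the update, for example by adding optimism or regularization.

Zeng, Lei and Ying [1] recently studied SGDA with biased gradient estimators. One of their two main examples is **Zeroth-order SGDA** on a product of Euclidean balls, where each player estimates its gradient from function values along $K$ random directions. They bound the stability of the current iterate and the risk of the averaged iterate. Both analyses pay for a variance factor $1+d/K$, and they take $K\asymp d$ so that the method behaves like SGDA. However, a method that behaves like SGDA also cycles like SGDA. This leads us to ask:

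*What does the last iterate of Zeroth-order SGDA do when $K$ is much smaller than $d$?*

One might expect it to do worse, since noise pushes an orbit outward. We show that the opposite happens. In high dimension, almost all of the noise falls in directions that the objective ignores. It accumulates there until the iterate touches the sphere, and the projection then shrinks *all* coordinates, including those that are cycling. Our contributions are as follows.

- We prove that repeated projections force the last iterate of gradient descent ascent to have a small duality gap, even if they act on only one player. From this we derive a general last-iterate bound for biased SGDA under moment conditions on the estimator.

- For smooth convex-concave objectives of rank $r$, we show that the worst-case long-run gap of Zeroth-order SGDA is $\widetilde\Theta\big(\sqrt{(K+r)/(K+d)}\big)$. Thus fewer directions and more dimensions both help. For objectives of effective rank $\rho$, the exact condition for a vanishing gap is $K+\rho=o(d)$.

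- For linear models in high dimension, we obtain strong primal-dual risk bounds of order $1/\sqrt n$ for the last iterate, without early stopping.

To our knowledge, these are the first last-iterate guarantees for unmodified Zeroth-order SGDA on a class that contains bilinear games. Our step sizes and iteration numbers are polynomial in the target accuracy, with large exponents that we have not optimized. The sharpness claims concern the accuracy that is reached, and not the speed.

## 2 Related Work

**Biased and Zeroth-order Methods.** Duchi et al. [4] determined the dimension dependence of two-point methods in convex minimization, and Beznosikov et al. [5] studied gradient-free methods for convex-concave problems. Generalization bounds for averaged iterates were given for SGDA in [6] and for biased SGDA in [1]. We take from [1, 7] the idea of measuring bias against a surrogate function, but we use none of their theorems. In minimization, low latent dimension or low effective rank is known to reduce the penalty for using function values [8, 9]. Here it lets a zeroth-order method succeed where its first-order counterpart fails.

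**Last-Iterate Convergence.** For convex-concave problems, last-iterate rates are known for extragradient and optimistic methods [10] and for explicitly perturbed payoffs [11], including a perturbation of one player in bilinear games [12]. With bandit feedback they rely on explicit regularization [13]. Shugart and Altschuler [14] make unconstrained gradient descent ascent converge through asymmetric, partly negative step sizes. Guarantees for the plain method need more structure, such as cocoercivity [15] or, locally, partial curvature [16]. Both exclude bilinear games. Holding and Lestas [17] describe the limiting oscillations of the noiseless flow.

Two classical ideas lie behind our proofs. One is that a curved boundary draws synchronously coupled reflected diffusions together [18]. The other is to compare a trajectory with itself at two times, as in the theory of nonlinear semigroups [19].

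## 3 Problem Formulation

Let $B_R$ be the Euclidean ball of radius $R$ in $\mathbb R^d$, where $d\ge2$. Write $\theta=(w,v)\in\Theta:=B_R\times B_R$. Given a loss $f$ and a dataset $S=\{z_1,\dots,z_n\}$, let $F_S(\theta)=\frac1n\sum_if(\theta;z_i)$ and $F(\theta)=\mathbb E_z f(\theta;z)$. The dataset is fixed except in Section 5.3. The duality gap of a function $\phi$ is
$$\mathrm{Gap}_\phi(w,v)=\max_{v'\in B_R}\phi(w,v')-\min_{w'\in B_R}\phi(w',v).$$
The quantity $\mathbb E\,\mathrm{Gap}_F$ is the *strong* primal-dual risk. It dominates the weak primal-dual risk used in [1]. We write $a\lesssim b$ if $a\le Cb$, where $C$ always denotes a universal constant.

**Assumption 1.** For every $z$, the function $f(\cdot\,;z)$ is convex-concave and has an $L$-Lipschitz gradient on $B_{2R}\times B_{2R}$.

**Assumption 2.** There is $G\ge LR$ such that $\frac1n\sum_i\|\nabla f(\theta;z_i)\|^4\le G^4$ for all $\theta\in\Theta$.

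Replacing $f(\theta;z)$ by $f(R\theta;z)/(GR)$, **we assume from now on that $R=G=1$ and $L\le1$.** Bounds on the gap in the original units are obtained by multiplying by $GR$.

**Definition 1 (Biased-SGDA).** Starting from any $\theta_0\in\Theta$, with a constant step size $\eta>0$, iterate
$$\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\eta g_t),$$
where $g_t$ estimates $(\nabla_wF_S,-\nabla_vF_S)(\theta_t)$. We write $\mathbb E_t$ for the expectation given everything before $g_t$ is drawn.

**Definition 2 (Surrogate).** Let $P=\mathrm{diag}(P_1,P_2)$, where $P_1,P_2$ are orthogonal projections on $\mathbb R^d$. A vector $m$ is *idle* if $Pm=0$. A *$P$-surrogate* is a convex-concave, $1$-Lipschitz function $\phi$ on $\Theta$, with a $1$-Lipschitz gradient, such that $\phi(\theta)=\phi(P\theta)$. Its field is $A=(\nabla_w\phi,-\nabla_v\phi)$.

The field $A$ is monotone and orthogonal to idle vectors. The function $\mathrm{Gap}_\phi$ is $2$-Lipschitz and at most $4$. The algorithm does not need to know $P$ or $\phi$.

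## 4 Last-Iterate Analysis of Biased SGDA

### 4.1 Connecting Projections and the Duality Gap

We first consider a deterministic recursion in which exact gradient steps are disturbed by idle vectors $m_t=(m_{1,t},m_{2,t})$:
$$\theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t-\eta A(\theta_t)-m_t\big),\qquad \theta_0\in\Theta,\quad 0\le t<T.\tag{4.1}$$
At step $t$, the projection divides the two blocks by factors $1+\ell_{1,t}$ and $1+\ell_{2,t}$, both at least $1$. We call $\ell_t=\ell_{1,t}+\ell_{2,t}$ the *shrinkage*. Given an accuracy $\epsilon$, set
$$\Lambda=\log(1/\epsilon),\quad\delta=\epsilon^5,\quad s=2\lceil1/\eta\rceil,\quad J=\lceil2\log_2(1/\epsilon)\rceil,\quad U=2^Js.\tag{4.2}$$
An integer interval $[a,b]$ is *damping* if $\sum_{t=a+U}^{b-U-1}\ell_t\ge1$.

**Theorem 1.** *There are universal constants $c_1,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $\eta\le\delta$, $\alpha\ge0$ and $H=\lceil c_1\Lambda\rceil$. Let $\phi$ be a $P$-surrogate, and suppose that the recursion (4.1) satisfies*
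$$\Big\|\sum_{t=a}^{b-1}m_t\Big\|\le\delta\ \text{ whenever }0\le b-a\le U,\qquad\eta^2\sum_{t<T}\|A(\theta_t)\|^2\le\alpha^2.\tag{4.3}$$
*Suppose also that one of the following holds:*

*(i) $[U,T]$ contains $H$ damping intervals with disjoint interiors;*

*(ii) $\eta T\ge1/\delta$ and $\frac1T\sum_{t<T}\|A(\theta_t)\|\le\alpha$.*

*Then $\mathrm{Gap}_\phi(\theta_T)\lesssim\epsilon+\alpha$.*

**Remark 1.** Shrinkage is not ordinary weight decay. Its timing depends on the phase of the orbit, and it may act on one player only. Our proof measures how far the trajectory moves over many time lags. A projection of $w$ reduces this movement unless $w$ is nearly at rest. If $w$ is nearly at rest, convexity-concavity forces $v$ either to slow down or to move in a straight line, which it cannot do for long in a bounded set. Each damping interval therefore removes a constant fraction of the movement.

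### 4.2 Biased-SGDA with Idle Noise

We now give conditions under which the noise of an estimator creates damping intervals. For a $P$-surrogate with field $A$, we require, almost surely for all $t$,
$$\|\mathbb E_tg_t-A(\theta_t)\|\le\beta,\tag{4.4}$$
$$\mathbb E_t\|Pg_t\|^2\le\kappa\,\mathbb E_t\|g_t\|^2+\beta^2,\tag{4.5}$$
$$\|A(\theta_t)\|^2\le\Gamma^{-1}\mathbb E_t\|g_t\|^2+\beta^2,\qquad\mathbb E_t\|g_t\|^4\le B^2\Gamma^2.\tag{4.6}$$
Here $\beta$ is the bias, $\kappa$ is the share of the second moment that the surrogate can see, and $\Gamma$ measures how much the estimator inflates the second moment.

**Theorem 2.** *Suppose that (4.4)–(4.6) hold with $B\ge1$ and $\kappa\ge1/\Gamma>0$. There is $\epsilon_0(B)>0$ such that, if $\epsilon\le\epsilon_0(B)$ and*
$$\kappa\le\frac{\epsilon^2}{\Lambda^3},\qquad\eta\Gamma\le\epsilon^{26},\qquad\beta\le\epsilon^5\eta\Gamma,$$
*then Biased-SGDA satisfies $\mathbb E\,\mathrm{Gap}_\phi(\theta_T)\lesssim\epsilon$ for every $T\ge\Lambda^2/(\epsilon^2\eta^2\Gamma)$.*

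**Remark 2.** The noise need not be isotropic or balanced between the players. It may depend on the state and vanish together with the gradient, as zeroth-order noise does.

## 5 Applications

Throughout this section, Assumptions 1 and 2 hold, $i_t$ is uniform on $\{1,\dots,n\}$, and $\epsilon$ is smaller than a universal constant. Table 1 summarizes the results.

**Table 1.** Worst-case value of $\limsup_T\mathbb E\,\mathrm{Gap}_{F_S}(\theta_T)$ under the best constant parameters.

| Algorithm | Objective | Long-run gap | Reference |
|---|---|---|---|
| SGDA | rank $1$ | $\Theta(1)$ | Theorem 5 |
| SGDA with a noisy idle coordinate | arbitrary | arbitrarily small | Theorem 3 |
| Zeroth-order SGDA | rank $r$ | $\widetilde\Theta\big(\sqrt{(K+r)/(K+d)}\big)$ | Theorems 4, 5 |
| Zeroth-order SGDA | effective rank $\rho$ | $o(1)$ iff $K+\rho=o(d)$ | Theorems 5, 6 |

### 5.1 SGDA

SGDA uses $g_t^{\rm sg}=(\nabla_wf,-\nabla_vf)(\theta_t;z_{i_t})$. Any problem can be padded with a coordinate that the loss ignores. This does not change the gap, because the unit ball of $\mathbb R^{d+1}$ projects onto that of $\mathbb R^d$. Noise in one such coordinate, for one player, already stops the cycling.

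**Theorem 3 (SGDA with a noisy idle coordinate).** *Suppose that $f$ does not depend on a coordinate of $w$, and let $\mathbf e$ be the corresponding unit vector. Let $g_t=g_t^{\rm sg}\pm\sqrt\Gamma\,\mathbf e$, with independent uniform signs and $\Gamma=\Lambda^3/\epsilon^2$. If $\eta\le\epsilon^{26}/\Gamma$, then $\mathbb E\,\mathrm{Gap}_{F_S}(\theta_T)\lesssim\epsilon$ for all $T\ge\eta^{-2}$.*

### 5.2 Zeroth-order SGDA

We use the estimator of [1] without any change. With independent directions $u_{1,l},u_{2,l}$ drawn uniformly from the unit sphere at each step, it is $g_t=(g_w,-g_v)$, where
$$\begin{aligned}g_w&=\frac dK\sum_{l=1}^K\frac{f(w_t+\mu_1u_{1,l},v_t;z_{i_t})-f(w_t-\mu_1u_{1,l},v_t;z_{i_t})}{2\mu_1}\,u_{1,l},\\ g_v&=\frac dK\sum_{l=1}^K\frac{f(w_t,v_t+\mu_2u_{2,l};z_{i_t})-f(w_t,v_t-\mu_2u_{2,l};z_{i_t})}{2\mu_2}\,u_{2,l}.\end{aligned}$$
Let $\mu=(\mu_1^2+\mu_2^2)^{1/2}$. For $1\le r\le d$, we say that $F_S$ has *rank $r$* if $F_S(w,v)=F_S(P_1w,P_2v)$ for orthogonal projections of rank at most $r$. Put
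$$\kappa_*=\frac{K+r}{K+d},\qquad T_0=\frac{4\Lambda^2K}{\epsilon^2\eta^2d}.$$

**Theorem 4 (Last iterate of Zeroth-order SGDA).** *Let $F_S$ have rank $r$. If*
$$\kappa_*\le\frac{\epsilon^2}{12\Lambda^3},\qquad\eta\le\frac{\epsilon^{26}K}{K+d},\qquad\mu\le\frac{\epsilon^5\eta}{12K},$$
*then $\mathbb E\,\mathrm{Gap}_{F_S}(\theta_T)\lesssim\epsilon$ for all $T\ge T_0$.*

**Theorem 5 (Lower bound).** *Let $S=\{-2,2\}$, and consider the loss*
$$f(w,v;z)=\tfrac14\Big(\sum_{j=1}^rw^{(j)}v^{(j)}+z\,w^{(1)}\Big),$$
*where superscripts denote coordinates. Then $F_S$ has rank $r$, and for every $K\ge1$, all $\eta,\mu_1,\mu_2>0$ and every initial point, Zeroth-order SGDA satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\mathrm{Gap}_{F_S}(\theta_t)\gtrsim\sqrt{\kappa_*}.$$
*For SGDA, the same bound holds with $1$ in place of $\kappa_*$.*

**Remark 3 (Sharpness and comparison with SGDA).** Take $\epsilon^2=12\kappa_*\log^3(e/\kappa_*)$ in Theorem 4, or use the trivial bound if this value is not small. For sufficiently small $\eta$ and $\mu$ as in that theorem, the worst-case long-run gap then lies between constant multiples of
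$$\sqrt{\kappa_*}\qquad\text{and}\qquad\sqrt{\kappa_*}\,\log^{3/2}(e/\kappa_*).$$
On the rank-one problem of Theorem 5, SGDA has a constant gap for every step size. So does Zeroth-order SGDA with $K\asymp d$. With a single direction the gap is $\widetilde O(d^{-1/2})$.

**Remark 4 (Parameter choices).** With the largest permitted step size, $T_0$ iterations use $d\cdot\mathrm{poly}(1/\epsilon)$ function values. The analysis in [1] assumes $L^2(1+4d/K)\eta^2T\le1$. For $L\asymp1$, this stops the algorithm before the noise has had time to damp the orbit.

Exact low rank is not needed. We say that $F_S$ has *effective rank $\rho$* if there is a positive semidefinite $\Sigma=\mathrm{diag}(\Sigma_1,\Sigma_2)$, with $\mathrm{tr}\,\Sigma_1,\mathrm{tr}\,\Sigma_2\le\rho$, such that
$$\|\nabla F_S(\theta)-\nabla F_S(\theta')\|^2\le\langle\theta-\theta',\Sigma(\theta-\theta')\rangle\qquad\text{on }B_2\times B_2.\tag{5.1}$$

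**Theorem 6 (Effective rank).** *Let $F_S$ have effective rank $\rho$, with $K+\rho\le\epsilon^{66}d$. If $\eta=\epsilon^{26}K/(K+d)$ and $\mu\le\epsilon^5\eta/(12K)$, then $\mathbb E\,\mathrm{Gap}_{F_S}(\theta_T)\lesssim\epsilon$ for all $T\ge T_0$.*

**Remark 5 (Exact threshold).** The problem in Theorem 5 has effective rank $r$. Hence, along any sequence of integer triples $(d,K,\rho)$ with $1\le\rho\le d$, the worst-case long-run gap can be made to tend to zero if and only if $(K+\rho)/d\to0$.

### 5.3 Population Risk of Linear Models

Now let $S$ be an i.i.d. sample. Suppose that each $z$ contains features $x,x'\in B_1$ and that
$$f(w,v;z)=\varphi(\langle w,x\rangle,\langle v,x'\rangle;z).$$
We assume that $\varphi(\cdot,\cdot\,;z)$ is convex-concave and $1$-Lipschitz on $[-2,2]^2$, with a $1$-Lipschitz gradient.

**Theorem 7 (Risk of the last iterate).** *For every dataset, $F_S$ has rank $\min\{n,d\}$ and effective rank $1$. Under the conditions of Theorem 4 with $r=n$, or those of Theorem 6 with $\rho=1$,*
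$$\mathbb E\,\mathrm{Gap}_F(\theta_T)\lesssim\epsilon+1/\sqrt n\qquad\text{for all }T\ge T_0.$$

**Remark 6 (Optimal risk).** If $n$ is large and $d\ge2n(n+K)\log^3n$, we may take $\epsilon=1/\sqrt n$. The resulting rate is the optimal one already for linear losses. The bound of [1] covers general smooth losses, but concerns the weak risk of the averaged iterate at $T\asymp n$. Ours concerns the strong risk of every late iterate.

## 6 Future work

Several problems remain. First, we do not know the true number of iterations needed to reach the long-run gap, or the sharp gap as a function of the effective rank. Second, the logarithmic factor in Remark 3 may be removable. Finally, our proof uses the curvature of the Euclidean ball, and it would be interesting to characterize the domains on which idle noise stops cycling.

## References

[1] S. Zeng, Y. Lei, and Y. Ying. Generalization analysis of biased stochastic gradient methods for minimax problems. arXiv:2610.19322, 2026.

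[2] J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. *EC*, 2018.

[3] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.

[4] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory*, 61(5), 2015.

[5] A. Beznosikov, A. Sadiev, and A. Gasnikov. Gradient-free methods with inexact oracle for convex-concave stochastic saddle-point problem. *MOTOR*, 2020.

[6] Y. Lei, Z. Yang, T. Yang, and Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. *ICML*, 2021.

[7] S. Zeng and Y. Lei. Stochastic gradient methods: Bias, stability and generalization. *JMLR*, 27(6), 2026.

[8] D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, and Q. Zhang. Gradientless descent: High-dimensional zeroth-order optimization. *ICLR*, 2020.

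[9] S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

[10] Y. Cai, A. Oikonomou, and W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.

[11] K. Abe, M. Sakamoto, K. Ariu, and A. Iwasaki. Boosting perturbed gradient ascent for last-iterate convergence in games. arXiv:2410.02388, 2024.

[12] K. Abe, M. Sakamoto, K. Ariu, and A. Iwasaki. Asymmetric perturbation in solving bilinear saddle-point optimization. arXiv:2506.05747, 2025.

[13] J. Dong, B. Wang, and Y. Yu. Uncoupled and convergent learning in monotone games under bandit feedback. arXiv:2408.08395, 2024.

[14] H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.

[15] S. Chandak, R. Tamizholi, and N. Bambos. Last-iterate guarantees for learning in co-coercive games. arXiv:2604.19065, 2026.

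[16] G. Wang and L. Chizat. Local convergence of gradient methods for min-max games: Partial curvature generically suffices. *NeurIPS*, 2023.

[17] T. Holding and I. Lestas. Stability and instability in saddle point dynamics, Parts I and II. *IEEE Trans. Automat. Control*, 66(7), 2021.

[18] K. Burdzy, Z.-Q. Chen, and P. Jones. Synchronous couplings of reflected Brownian motions in smooth domains. *Illinois J. Math.*, 50, 2006.

[19] M. G. Crandall and T. M. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer. J. Math.*, 93, 1971.

[20] D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 1988.

[21] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3(1), 1975.

[22] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

## A Proof

### A.1 Proof on Connecting Projections and the Duality Gap

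**Proof of Theorem 1.** We may assume $\alpha\le1$. By (4.2), we have $2\le\eta s\le4$ and $\eta U\le8\epsilon^{-2}$. Each of $\ell_{1,t}$, $\ell_{2,t}$ and $\|\theta_{t+1}-\theta_t\|$ is at most $\eta+\delta\le2\delta$. Write $\phi_t=\phi(\theta_t)$.

**Step 1: a one-step inequality.** Define the compensated sequence $\hat\theta_t=(\hat w_t,\hat v_t)=\theta_t+\sum_{k<t}m_k$. Then
$$\hat w_{t+1}-\hat w_t=-\eta\nabla_w\phi(\theta_t)-\ell_{1,t}w_{t+1},\qquad\hat v_{t+1}-\hat v_t=\eta\nabla_v\phi(\theta_t)-\ell_{2,t}v_{t+1}.$$
Let $e_t=C(\eta^2\|A(\theta_t)\|^2+\delta\ell_t)$ with $C$ large. In particular, $\|\hat\theta_{t+1}-\hat\theta_t\|^2\le e_t$.

Let $w\in B_1$, and let $q$ satisfy $\hat w_t-q=w_t-w+\zeta$, where $P_1\zeta=0$ and $\|\zeta\|\le\delta$. We claim that
$$\|\hat w_{t+1}-q\|^2-\|\hat w_t-q\|^2\le2\eta\big[\phi(w,v_t)-\phi_t\big]-\ell_{1,t}\|\hat w_t-q\|^2+e_t.\tag{A.1}$$
To see this, expand the square. The gradient is orthogonal to $\zeta$, so convexity bounds the gradient term by $2\eta[\phi(w,v_t)-\phi_t]$. If $\ell_{1,t}>0$, then $\|w_{t+1}\|=1\ge\|w\|$, and hence $2\langle w_{t+1},w_{t+1}-w\rangle\ge\|w_{t+1}-w\|^2$. Finally, $w_{t+1}-w$ is within $3\delta$ of $\hat w_t-q$, so exchanging these two vectors costs $O(\delta\ell_{1,t})$. This proves (A.1). For $v\in B_1$ and $q$ under the corresponding condition, the same argument gives
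$$\|\hat v_{t+1}-q\|^2-\|\hat v_t-q\|^2\le2\eta\big[\phi_t-\phi(w_t,v)\big]-\ell_{2,t}\|\hat v_t-q\|^2+e_t.\tag{A.2}$$

**Step 2: choosing the intervals.** Consider at most $U$ consecutive steps starting at time $a$. Apply (A.1) and (A.2) with $w=v=0$, taking for $q$ the blocks of $\sum_{k<a}m_k$. When $\ell_{1,t}>0$ we have $\|\hat w_t-q\|\ge1-3\delta$, and similarly for $v$. Summation gives $(1-3\delta)^2\sum\ell_t\le2+4\eta U+2\sum e_t$. For small $\epsilon$ it follows that
$$\textstyle\sum\ell_t\lesssim\epsilon^{-2}\quad\text{over any window of at most $U$ steps.}\tag{A.3}$$

Put $b_0=T$. For $k<H$, let $b_{k+1}$ be the largest $a\ge U$ for which $[a,b_k]$ is damping, as long as such an $a$ exists. Under (i), this greedy procedure reaches $b_H$, since extending a damping interval to the right keeps it damping. Set $t_*=b_H-U$ if $b_H$ exists, and $t_*=0$ otherwise.

By maximality and (A.3), each $[b_{k+1},b_k)$ has total shrinkage $O(\epsilon^{-2})$. The same holds for the remaining initial part of $[t_*,T)$. Therefore
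$$\sum_{t=t_*}^{T-1}\ell_t\lesssim H\epsilon^{-2}\lesssim\epsilon^{-3},\qquad\mathcal E:=\sum_{t=t_*}^{T-1}e_t\lesssim\alpha^2+\epsilon^2.\tag{A.4}$$

**Step 3: comparing two times.** Let $X(a,b)=\|\hat w_a-\hat w_b\|^2$ and $Y(a,b)=\|\hat v_a-\hat v_b\|^2$. Put $D=X+Y$ and $Z=X-Y$. For $a,b<T$ with $|a-b|\le U$, define
$$\sigma(a,b)=X(a,b)-X(a+1,b)+Y(a,b)-Y(a,b+1)+2\eta(\phi_b-\phi_a)+e_a+e_b.$$
Add (A.1) at time $a$, with $(w,q)=(w_b,\hat w_b)$, to (A.2) at time $b$, with $(v,q)=(v_a,\hat v_a)$. The terms $\phi(w_b,v_a)$ cancel, and we obtain
$$\sigma(a,b)\ge\ell_{1,a}X(a,b)+\ell_{2,b}Y(a,b)\ge0.\tag{A.5}$$

We use both the symmetric and the antisymmetric part of $\sigma$. Let $\bar\sigma(a,b)=\sigma(a,b)+\sigma(b,a)$. Expanding the squares gives
$$\begin{aligned}\bar\sigma(a,b)&=D(a,b)-D(a+1,b+1)-2\langle\hat\theta_{a+1}-\hat\theta_a,\hat\theta_{b+1}-\hat\theta_b\rangle+2e_a+2e_b\\&\le D(a,b)-D(a+1,b+1)+3e_a+3e_b.\end{aligned}$$
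For $0\le u\le U$, write $D_t(u)=D(t,t-u)$, which is at most $9$. Telescoping yields, for $t_*+U\le a\le b\le T$,
$$0\le\sum_{t=a}^{b-1}\bar\sigma(t,t-u)\le D_a(u)-D_b(u)+6\mathcal E.\tag{A.6}$$

Since $\sigma\ge0$, we also have $|\sigma(a,b)-\sigma(b,a)|\le\bar\sigma(a,b)$. This reads
$$\big|Z(a+1,b)-Z(a,b+1)+4\eta(\phi_a-\phi_b)\big|\le\bar\sigma(a,b).$$
Sum it over $(a,b)=(c+k,c-k-1)$ for $0\le k<u$, where $u\le U/2$. With $\Phi_t=\sum_{k<t}\phi_k$, we get
$$\big|Z(c+u,c-u)+4\eta(\Phi_{c+u}-2\Phi_c+\Phi_{c-u})\big|\le W(c,u):=\sum_{k<u}\bar\sigma(c+k,c-k-1).$$
A second difference with step $2u$ at $c$ is the sum of the second differences with step $u$ at $c+u$, $c$ and $c-u$, with weights $1,2,1$. We can thus eliminate $\Phi$. For $u\le U/4$,
$$\big|Z(c+2u,c-2u)-Z(c+2u,c)-2Z(c+u,c-u)-Z(c,c-2u)\big|\le W'(c,u),\tag{A.7}$$
where $W'(c,u)=W(c,2u)+W(c+u,u)+2W(c,u)+W(c-u,u)$.

**Step 4: contraction on a damping interval.** Let $[a,b]\subset[t_*+U,T]$ be damping, and let $Q(u)=D_a(u)-D_b(u)+6\mathcal E$. By (A.6), $Q(u)\ge0$ and
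$$D_b(u)-6\mathcal E\le D_t(u)\le D_b(u)+Q(u)\qquad\text{for }a\le t\le b.\tag{A.8}$$
One of the players has shrinkage at least $1/2$ on $I=[a+U,b-U-1]$. We suppose that it is $w$; the other case is the same with $X$ and $Y$ exchanged. Let $\pi$ be the probability distribution on $I$ proportional to $\ell_{1,t}$. By (A.5) and (A.6),
$$\sum_{t\in I}\pi_tX(t,t\pm u)\le2Q(u)\qquad\text{for }1\le u\le U.\tag{A.9}$$

Fix integers $1\le u\le h\le U/4$, a time $t\in I$, and $c\in[t,t+h)$. Substitute $Z=2X-D$ in (A.7) and drop the nonnegative term $X(c+2u,c-2u)$. Bound the other $X$-terms by $X(i,j)\le2X(t,i)+2X(t,j)$, and the $D$-terms by (A.8). This gives
$$4D_b(2u)\le D_b(4u)+Q(4u)+24\mathcal E+C\sum_{i=-2}^2X(t,c+iu)+W'(c,u).$$
We average this uniformly over $u$ and $c$, and over $t\sim\pi$. Write $\bar D_t(h)=\frac1h\sum_{u=1}^hD_t(u)$ and $\bar Q(h)=\frac1h\sum_{u=1}^hQ(u)$.

- The term $Q(4u)$ has average at most $4\bar Q(4h)$.
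- By (A.9), each $X$-term has average at most $16\bar Q(4h)$.
- For fixed $k$, the sum over $c$ of the $k$-th summand of a $W$-term is at most $Q(2k+1)$, by (A.6). So each $W$-term has average at most $4\bar Q(4h)$.
- Since $|D_b(u+1)-D_b(u)|\lesssim\delta$, the averages of $D_b(2u)$ and $D_b(4u)$ are within $O(\delta)$ of $\bar D_b(2h)$ and $\bar D_b(4h)$.

Hence, with a constant $C_0$ that does not depend on $c_1$,
$$4\bar D_b(2h)\le\bar D_b(4h)+C_0\big(\bar Q(4h)+\mathcal E+\delta\big).\tag{A.10}$$
Introduce the potential $\Psi_t=\sum_{j=0}^J2^{-j}\bar D_t(2^js)$, which is at most $18$. Take $h=2^{j-1}s$ in (A.10), multiply by $2^{-j}$, and sum over $0\le j<J$. Since $2^{-J}\le\epsilon^2$ and $Q\ge0$, we obtain
$$4\Psi_b\le2\Psi_b+2C_0(\Psi_a-\Psi_b)+C(\alpha^2+\epsilon^2).$$
Rearranging gives
$$\Psi_b\le\frac{C_0}{C_0+1}\Psi_a+C(\alpha^2+\epsilon^2).\tag{A.11}$$

**Step 5: the final iterates move little.** We claim that $\bar D_T(s)\lesssim\alpha^2+\epsilon^2$. If $b_H$ exists, this follows by applying (A.11) to the $H$ intervals $[b_{k+1},b_k]$, with $c_1=2(C_0+1)$.

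Otherwise $t_*=0$ and (ii) holds, so $T\ge2U$. For $u\le s$ we have
$$\sqrt{D_t(u)}\le\sum_{k=t-s}^{t-1}\big(\eta\|A(\theta_k)\|+\ell_k\big).$$
By (ii) and (A.4), the average of the right side over $t\in[U,T]$ is at most $\frac{2s}T(\eta T\alpha+C\epsilon^{-3})\lesssim\alpha+\epsilon$. So $\bar D_t(s)\lesssim\alpha^2+\epsilon^2$ for some $t\in[U,T]$, and (A.6) transfers this bound to time $T$.

**Step 6: the gap.** Choose $u\in(s/2,s]$ with $D_T(u)\le2\bar D_T(s)$. For $(w,v)\in\Theta$, sum (A.1) and (A.2) over $T-u\le t<T$, taking for $q$ the blocks of $(w,v)+\sum_{k<T-u}m_k$. This gives
$$2\eta\sum_{t=T-u}^{T-1}\big[\phi(w_t,v)-\phi(w,v_t)\big]\le6\sqrt{D_T(u)}+2\mathcal E.$$
Since $P\theta_t=P\hat\theta_t$, replacing $\theta_t$ by $\theta_T$ changes each bracket by at most $2\sqrt{D_T(T-t)}$. Divide by $2\eta u\ge2$ and maximize over $(w,v)$. We conclude that $\mathrm{Gap}_\phi(\theta_T)\lesssim\sqrt{\bar D_T(s)}+\mathcal E\lesssim\alpha+\epsilon$. ∎

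### A.2 Proof on the General Last-Iterate Bound

We use two standard facts about martingale differences $\zeta_t$. In a Hilbert space, the inequalities of Doob and Burkholder [20] give
$$\mathbb E\max_{k\le N}\Big\|\sum_{t<k}\zeta_t\Big\|^4\lesssim N^2\max_t\mathbb E\|\zeta_t\|^4.\tag{A.12}$$
In the real case, Freedman's inequality [21], applied to the supermartingale differences $\zeta_t\mathbb I[\zeta_t\le y]$, gives for $x,y,\nu>0$
$$\Pr\Big\{\exists k:\ \sum_{t<k}\zeta_t\ge x,\ \ \sum_{t<k}\mathbb E_t\zeta_t^2\le\nu,\ \ \max_{t<k}\zeta_t\le y\Big\}\le\exp\Big(-\frac{x^2}{2\nu+2xy}\Big).\tag{A.13}$$

**Proof of Theorem 2.** Let $M=\lceil\Lambda^2/(\epsilon^2\eta^2\Gamma)\rceil$. We use only the last $M$ steps, and relabel time so that $T=M$. We choose universal constants $c_2$ and then $c_3$ below, and finally take $\epsilon_0(B)$ small. The hypotheses imply $\Gamma\ge1$, $\eta\le\epsilon^{26}$, and
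$$\begin{gathered}\eta^2M\le2/\Lambda,\qquad\eta M\ge1/\delta,\qquad\eta\beta M\le\epsilon^2,\qquad\eta^2\beta^2M\le\epsilon^4,\\ B^2\eta^2\Gamma M\le\epsilon^{-3},\qquad B^2\eta^4\Gamma^2M\le\eta\epsilon^{23}.\end{gathered}\tag{A.14}$$
Split the noise into a visible part and an idle part:
$$\xi_t=\eta P(g_t-\mathbb E_tg_t),\qquad m_t=\eta(I-P)(g_t-\mathbb E_tg_t).$$
Both have conditional fourth moments at most $16B^2\eta^4\Gamma^2$.

**Step 1: a good event.** Let $\Omega$ be the event that the following hold on $[0,M)$:

- the first condition in (4.3);
- $\|\xi_t\|\le\epsilon^2$ for all $t$;
- over every interval, the sums of $\|\xi_t\|^2-\mathbb E_t\|\xi_t\|^2$ and of $\|m_t\|^2-\mathbb E_t\|m_t\|^2$ are at most $\epsilon^2$ in absolute value.

For the first item, cut $[0,M)$ into at most $2M/U$ consecutive pieces of length $U$, the last possibly shorter. It suffices that all partial sums within each piece have norm at most $\delta/3$. By (A.12) and (A.14), this fails with probability $\lesssim MUB^2\eta^4\Gamma^2\delta^{-4}\le\eta U\epsilon^3\lesssim\epsilon$. By the inequalities of Markov and Doob, the other two items fail with probability $\lesssim\eta\epsilon^{23}\epsilon^{-8}$. Thus $\Pr(\Omega^c)\lesssim\epsilon$.

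**Step 2: auxiliary trajectories.** Define the clock $\chi_t=\eta^2\sum_{k<t}\mathbb E_k\|g_k\|^2$. Its increments are at most $B\eta^2\Gamma\le1$. Let $\tau_i$ be the first $t\le M$ with $\chi_t\ge ic_2\Lambda$, or $\infty$ if there is none. These are stopping times. By (A.14), $\tau_i$ can be finite only for $i\le\epsilon^{-3}$. Consecutive finite values differ by at least $1/(B\eta^2\Gamma)\ge2U$.

For each $i$ with $\tau_i\le M$, put $\bar\tau_i=\min\{\tau_{i+2H+2},M\}$ and define
$$\theta^i_{\tau_i}=\theta_{\tau_i},\qquad\theta^i_{t+1}=\mathrm{Proj}_\Theta\big(\theta^i_t-\eta A(\theta^i_t)-m_t\big)\quad\text{for }\tau_i\le t<\bar\tau_i.$$
This adapted trajectory has the form (4.1). During its lifetime the clock advances by $O(\Lambda^2)$. Hence (4.5), (4.6) and (A.14) give
$$\sum_{t=\tau_i}^{\bar\tau_i-1}\mathbb E_t\|\xi_t\|^2\lesssim\kappa\Lambda^2+\epsilon^4\lesssim\frac{\epsilon^2}\Lambda,\qquad\eta^2\sum_{t=\tau_i}^{\bar\tau_i-1}\|A(\theta_t)\|^2\lesssim\frac{\Lambda^2}\Gamma+\epsilon^4\lesssim\epsilon^2.\tag{A.15}$$

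**Step 3: idle noise causes shrinkage.** Fix $i$, let $\ell_t$ be the shrinkage of $\theta^i$, and let $N_t=(I-P)\theta^i_t$. In each block $j$ we have $(1+\ell_{j,t})N_{j,t+1}=N_{j,t}-m_{j,t}$. On $\Omega$ we have $\ell_{j,t}\le1$, so
$$\|m_t\|^2-2\langle N_t,m_t\rangle\le\|N_{t+1}\|^2-\|N_t\|^2+3\ell_t.\tag{A.16}$$
By (4.4) and (4.5),
$$\mathbb E_t\|m_t\|^2\ge\eta^2\big((1-\kappa)\mathbb E_t\|g_t\|^2-2\beta^2\big).$$

Consider a completed clock interval $[\tau_k,\tau_{k+1})$ in the lifetime of $\theta^i$. On it, the clock advances by an amount within $1$ of $c_2\Lambda$. So $\sum\|m_t\|^2\ge c_2\Lambda/2$ on $\Omega$. Apply (A.13) to $2\langle N_t,m_t\rangle\mathbb I[\tau_k\le t<\tau_{k+1}]$, with $x=c_2\Lambda/4$, $\nu=8(c_2\Lambda+1)$ and $y=1$. For $c_2$ large, the resulting probability is at most $\epsilon^5$. Outside this event, summing (A.16) gives $3\sum\ell_t\ge c_2\Lambda/4-2\ge3$.

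There are $O(H\epsilon^{-3})$ pairs $(i,k)$. After removing from $\Omega$ an event of probability $O(\epsilon)$, every auxiliary trajectory therefore has shrinkage at least $1$ on each of its completed clock intervals.

**Step 4: the auxiliary trajectories track the algorithm.** Fix $i$ and let $\Delta_t=\theta_t-\theta^i_t$. The idle noise cancels in this difference. Nonexpansiveness of the projection, together with monotonicity and Lipschitz continuity of $A$, gives
$$\|\Delta_{t+1}\|^2\le(1+3\eta^2)\|\Delta_t\|^2-2\langle\Delta_t,\xi_t\rangle+3\|\xi_t\|^2+6\eta\beta+3\eta^2\beta^2.\tag{A.17}$$
On $\Omega$, the last three terms sum to $O(\epsilon^2)$ over the lifetime, by (A.14) and (A.15). Apply (A.13) to
$$\zeta_t=-2\langle\Delta_t,\xi_t\rangle\,\mathbb I\big[\tau_i\le t<\bar\tau_i,\ \|\Delta_t\|\le c_3\epsilon\big],$$
with $x=c_3^2\epsilon^2/4$, $\nu=Cc_3^2\epsilon^4/\Lambda$ and $y=2c_3\epsilon^3$. For $c_3$ large and $\epsilon$ small, the resulting probability is at most $\epsilon^5$. We remove these events for all $i$.

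Suppose now that $\|\Delta_k\|\le c_3\epsilon$ for $\tau_i\le k\le t$. Summing (A.17) and using $3\eta^2M\le1/4$ gives
$$\|\Delta_{t+1}\|^2\le c_3^2\epsilon^2/2+C\epsilon^2\le c_3^2\epsilon^2.$$
By induction, $\|\theta_t-\theta^i_t\|\le c_3\epsilon$ throughout the lifetime of $\theta^i$. Together with (A.15) and $\eta^2M\le1$, this shows that $\theta^i$ satisfies (4.3) with $\alpha=O(\epsilon)$.

**Step 5: conclusion.** Let $k$ be the largest index with $\tau_k\le M$. We apply Theorem 1 pathwise in two cases.

*Case 1: $k\ge2H+1$.* Take $i=k-2H-1$, so that $\bar\tau_i=M$. For $j=i+1,i+3,\dots,i+2H-1$, the intervals $[\tau_j-U,\tau_{j+1}+U]$ are damping for $\theta^i$ by Step 3. They have disjoint interiors and lie in $[\tau_i+U,M]$. Thus (i) holds, with time counted from $\tau_i$.

*Case 2: $k\le2H$.* Take $i=0$, so that $\theta^0$ lives on all of $[0,M]$. Here $\chi_M\lesssim\Lambda^2$, and (4.6) gives
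$$\frac1M\sum_{t<M}\|A(\theta_t)\|^2\le\frac{\chi_M}{\eta^2\Gamma M}+\beta^2\lesssim\epsilon^2.$$
By Step 4 the same bound holds for $\theta^0$. Thus (ii) holds with $\alpha=O(\epsilon)$.

In both cases, $\mathrm{Gap}_\phi(\theta_M)\le\mathrm{Gap}_\phi(\theta_M^i)+2c_3\epsilon\lesssim\epsilon$. The excluded events have total probability $O(\epsilon)$, and on them the gap is at most $4$. ∎

### A.3 Proofs on Applications

#### A.3.1 SGDA

**Proof of Theorem 3.** Take $P=I-\mathbf e\mathbf e^\top$ and $\phi=F_S$. Then $Pg_t=g_t^{\rm sg}$ and $\|g_t\|^2=\|g_t^{\rm sg}\|^2+\Gamma$. By Assumption 2, conditions (4.4)–(4.6) hold with $\beta=0$, $\kappa=1/\Gamma$ and $B=2$. The result follows from Theorem 2. ∎

#### A.3.2 Zeroth-order SGDA

Put $V=(K+d-1)/K$.

**Lemma 8.** *Let $a\in\mathbb R^d$ and $\hat a=\frac dK\sum_{l=1}^K\langle a,u_l\rangle u_l$, with $u_l$ independent and uniform on the sphere. Let $\Pi$ be an orthogonal projection of rank $r$. Then $\mathbb E\hat a=a$, $\mathbb E\|\hat a\|^2=V\|a\|^2$, and*
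$$\mathbb E\|\Pi\hat a\|^2\le\frac{K+r+1}K\|a\|^2,\qquad\mathbb E\|\Pi\hat a\|^4\lesssim\Big(1+\frac rK\Big)^2\|a\|^4.$$
*If $\Pi a=a$, then also $\mathbb E\|\Pi\hat a-a\|^2\ge\frac{r-1}K\|a\|^2$.*

*Proof.* The second and fourth moments on the sphere give $\mathbb Euu^\top=I/d$ and
$$\mathbb E\big[\langle a,u\rangle^2\|\Pi u\|^2\big]=\frac{r\|a\|^2+2\|\Pi a\|^2}{d(d+2)}.$$
Hence
$$\mathbb E\|\Pi\hat a\|^2=\frac{K-1}K\|\Pi a\|^2+\frac d{K(d+2)}\big(r\|a\|^2+2\|\Pi a\|^2\big).$$
All second-moment claims follow, using $r\le d(r+2)/(d+2)\le r+2$. Next, $\mathbb E\|\Pi u\|^8=\prod_{j=0}^3\frac{r+2j}{d+2j}\lesssim(r/d)^4$, and likewise $\mathbb E\langle a,u\rangle^8\lesssim\|a\|^8/d^4$. The Cauchy–Schwarz inequality gives $\mathbb E\|d\langle a,u\rangle\Pi u\|^4\lesssim r^2\|a\|^4$. Applying (A.12) to the centered summands completes the proof. ∎

**Lemma 9.** *Let the blocks of $P$ have rank at most $r$, and suppose that $\kappa_*\le1/3$ and $d\mu\le1$. Put $\phi(\theta)=F_S(P\theta)$ and $\omega=\sup_\Theta\|\nabla F_S-\nabla\phi\|$. Then $\phi$ is a $P$-surrogate, and Zeroth-order SGDA satisfies (4.4)–(4.6) with a universal $B$ and*
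$$\Gamma=V/4,\qquad\kappa=12\kappa_*\ge1/\Gamma,\qquad\beta=3\omega+\tfrac32d\mu.$$

*Proof.* The first claim holds because $P\Theta\subset\Theta$. Let $g_t^0$ be the estimator with exact directional derivatives in place of finite differences. Smoothness gives $\|g_t-g^0_t\|\le\beta_\mu:=d\mu/2$. Since $g_t^0$ is unbiased for the field of $F_S$, the bias in (4.4) is at most $\omega+\beta_\mu$.

Let $\kappa_0=(K+r+1)/(K+d-1)$, so that $1/V\le\kappa_0\le3\kappa_*\le1$. By Lemma 8,
$$\mathbb E_t\|Pg_t\|^2\le2\kappa_0\mathbb E_t\|g^0_t\|^2+2\beta_\mu^2\le4\kappa_0\mathbb E_t\|g_t\|^2+6\beta_\mu^2,$$
$$\|A(\theta_t)\|^2\le\tfrac2V\mathbb E_t\|g^0_t\|^2+2\omega^2\le\tfrac4V\mathbb E_t\|g_t\|^2+4\beta_\mu^2+2\omega^2.$$
Lemma 8 and Assumption 2 also give $\mathbb E_t\|g_t\|^4\lesssim V^2$. ∎

**Proof of Theorem 4.** Apply Lemma 9 with $\phi=F_S$ and $\omega=0$. Since $d/(4K)\le\Gamma\le(K+d)/(4K)$, we have $\eta\Gamma\le\epsilon^{26}$ and $\frac32d\mu\le\frac12\epsilon^5\eta\Gamma$. Moreover, $T_0\ge\Lambda^2/(\epsilon^2\eta^2\Gamma)$. So Theorem 2 applies. ∎

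**Proof of Theorem 5.** The loss satisfies Assumptions 1 and 2. As $\eta$ is arbitrary, we may drop the factor $1/4$. The loss is affine in each player, so the finite differences are exact.

Let $p_t=(x_t,y_t)$ collect the first $r$ coordinates of $w_t$ and $v_t$. Then $F_S(\theta_t)=\langle x_t,y_t\rangle$, and the gap is $\|x_t\|+\|y_t\|\ge\|p_t\|$. Put $V_r=(K+r)/K$ and $\nu=\eta\sqrt{V_r}$, and note that $V_r/V\ge\kappa_*$.

Let $\theta^+_t=\theta_t-\eta g_t$, and let $p_t^+$ be the corresponding part of it. Then $p^+_t=\tilde p_t+\xi_t$, where
$$\tilde p_t=(x_t-\eta y_t,\ y_t+\eta x_t),\qquad\|\tilde p_t\|^2=(1+\eta^2)\|p_t\|^2,\qquad\mathbb E_t\xi_t=0.$$
We have $1\le\|\nabla_wf\|\le3$ and $\|\nabla_vf\|\le1$, and $z_{i_t}$ has variance $4$. Also $\langle\mathbb E_tg_t,\theta_t\rangle=0$. Lemma 8 therefore gives
$$\mathbb E_t\|\xi_t\|^2\ge\eta^2\Big(4+\frac{r-1}K\Big)\ge\nu^2,\qquad\mathbb E_t\|\xi_t\|^4\lesssim\nu^4,\qquad\mathbb E_t\|\theta^+_t\|^2\le\|\theta_t\|^2+10\eta^2V.\tag{A.18}$$
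For SGDA, the same three moment bounds hold with $V=V_r=1$. It remains to prove a lower bound of order $\sqrt{V_r/V}$. Let $c_0\le1$ be a small universal constant.

*Case 1: $\eta^2V\le c_0$.* Let $\lambda_t=\|\theta^+_t\|^2-\|\theta_{t+1}\|^2\ge0$. By (A.18),
$$\sum_{t<T}\mathbb E\lambda_t\le2+10\eta^2VT.$$
The projection divides each block by at most $\sqrt{1+\lambda_t}$. Define $\psi(p)=1-\exp(-\|p\|^2/\gamma)$ with $\gamma=V_r/(20V)$. Since $qe^{-q}\le1$ for $q\ge0$,
$$\psi(p^+_t)-\psi(p_{t+1})\le\log(1+\lambda_t)\le\lambda_t.$$

The Hessian of $\psi$ equals $2I/\gamma$ at the origin, and it is $C\gamma^{-3/2}$-Lipschitz in operator norm. A Taylor expansion at $\tilde p_t$, together with $\psi(\tilde p_t)\ge\psi(p_t)$ and (A.18), gives
$$\mathbb E\psi(p_{t+1})-\mathbb E\psi(p_t)\ge\frac{\nu^2}\gamma\Big(1-C\,\frac{\mathbb E\|p_t\|+\nu}{\sqrt\gamma}\Big)-\mathbb E\lambda_t.$$
Average over $t<T$ and let $T\to\infty$. Since $\psi$ is bounded and $10\eta^2V=\nu^2/(2\gamma)$,
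$$\liminf_T\frac1T\sum_{t<T}\mathbb E\|p_t\|\ge\frac{\sqrt\gamma}{2C}-\nu.$$
Finally, $\nu\le\sqrt{20c_0\gamma}$, so the right side is $\gtrsim\sqrt\gamma$ when $c_0$ is small.

*Case 2: $\eta^2V>c_0$.* By (A.18), $\mathbb E_t\|p^+_t\|^2\ge\nu^2$ and $\mathbb E_t\|p^+_t\|^4\lesssim(\mathbb E_t\|p^+_t\|^2)^2$. By the Paley–Zygmund inequality, $\|p^+_t\|^2\ge\nu^2/2$ with conditional probability at least a universal $c>0$. By Markov's inequality, $\max\{1,\|\theta^+_t\|^2\}\le C\eta^2V$ with conditional probability at least $1-c/2$. When both events occur,
$$\|p_{t+1}\|^2\ge\frac{\|p^+_t\|^2}{\max\{1,\|\theta^+_t\|^2\}}\gtrsim\frac{V_r}V.$$
Hence $\mathbb E\|p_{t+1}\|\gtrsim\sqrt{V_r/V}$ for every $t$. ∎

**Proof of Theorem 6.** Let $r=\lceil\epsilon^3d\rceil$. Then $\kappa_*\le3\epsilon^3\le\epsilon^2/(12\Lambda^3)$. Let $P_j$ project onto the span of the top $r-1$ eigenvectors of $\Sigma_j$ and the $j$-th block of $\nabla F_S(0)$. Every idle $h$ then satisfies $\langle h,\Sigma h\rangle\le(\rho/r)\|h\|^2$ and $\langle h,\nabla F_S(0)\rangle=0$.

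For $\theta\in\Theta$ and $p=P\theta$, condition (5.1) gives $\|\nabla F_S(\theta)-\nabla F_S(p)\|\le\sqrt{2\rho/r}$. For an idle unit vector $h$, it also gives
$$\langle h,\nabla F_S(p)-\nabla F_S(0)\rangle=\lim_{a\downarrow0}\frac1a\int_0^1\langle\nabla F_S(bp+ah)-\nabla F_S(bp),p\rangle\,db\le\sqrt{2\rho/r}.$$
Since $\nabla\phi(\theta)=P\nabla F_S(p)$ for $\phi=F_S\circ P$, these two bounds imply $\omega\le3\sqrt{\rho/r}\le3\epsilon^{63/2}$.

Moreover, $\eta\Gamma\ge\epsilon^{26}/8$, so $3\omega\le\frac12\epsilon^5\eta\Gamma$ for small $\epsilon$. The remaining conditions are checked as in the proof of Theorem 4. Lemma 9 and Theorem 2 give $\mathbb E\,\mathrm{Gap}_\phi(\theta_T)\lesssim\epsilon$. Since $F_S-\phi$ is $\omega$-Lipschitz, $\mathrm{Gap}_{F_S}\le\mathrm{Gap}_\phi+3\omega$, and the result follows. ∎

#### A.3.3 Linear Models

**Proof of Theorem 7.** Assumptions 1 and 2 hold for every dataset. The rank bound follows by projecting onto the spans of the $x_i$ and of the $x_i'$. By Jensen's inequality, (5.1) holds with $\Sigma_1=\frac1n\sum_ix_ix_i^\top$ and $\Sigma_2=\frac1n\sum_ix_i'x_i'^\top$. Both have trace at most $1$. Theorem 4 or Theorem 6 thus gives $\mathbb E\,\mathrm{Gap}_{F_S}(\theta_T)\lesssim\epsilon$.

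For every $\theta$,
$$\mathrm{Gap}_F(\theta)\le\mathrm{Gap}_{F_S}(\theta)+\sup_\Theta(F-F_S)+\sup_\Theta(F_S-F).$$
Let $\varsigma_i,\varsigma_i'$ be independent uniform signs. Since $\varphi(\cdot,\cdot\,;z)$ is $1$-Lipschitz, the vector contraction inequality [22] gives
$$\mathbb E\sup_\Theta\sum_i\varsigma_if(\theta;z_i)\le\sqrt2\,\mathbb E\sup_\Theta\sum_i\big(\varsigma_i\langle w,x_i\rangle+\varsigma_i'\langle v,x_i'\rangle\big)\le2\sqrt{2n}.$$
By symmetrization, $\sup_\Theta(F-F_S)$ and $\sup_\Theta(F_S-F)$ each have expectation at most $4\sqrt{2/n}$. This completes the proof. ∎
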